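# Asymptotically Optimal Fair Incentives for Early Arrival in Large Games with Weak Interaction

Claude

*Autonomous unpublished manuscript*

## Abstract

In an online cooperative game, the value created by each arrival is paid out at once and never taken back. The shares should discourage delay, average to the Shapley value, and stay close to that value in the order that actually occurs. Ge, Zhang and Zhao minimized the expected Shapley distance in solvable 0-1 games. We solve the problem asymptotically for real-valued monotone games under three conditions. Marginal contributions are at most 1. In a coalition of three or more players, no marginal contribution exceeds the sum of the others. One arrival changes the marginal contributions of the $t$ players present by at most a given $J(t)=o(\sqrt t)$ in total.

On these games, a single online mechanism satisfies all the axioms exactly, including budget balance in every order. With $n$ players, its expected Shapley distance is within $o(n)$ of the best irrevocable Shapley-fair policy, even one that knows the game and ignores incentives. A randomized version, which meets the fairness and incentive axioms in expectation over its coins, runs in polynomial time for any fixed error per player. The square-root condition is sharp: with $J(t)=\kappa\sqrt t$ for any $\kappa>0$, every online mechanism of this kind can lose $\Omega(n)$.

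## 1 Introduction

A venture that recruits its members over time has to reward them before it knows who else will come. Paying each newcomer her marginal contribution gives everyone the Shapley value on average, but it may make waiting profitable. Ge et al. (2024) therefore asked for irrevocable payments that are both *Shapley-fair* and *incentivizing for early arrival*. They determined the 0-1 games in which such payments exist.

An average over all orders says little to a player who experiences only one. Ge, Zhang and Zhao (2026) measured the gap by the *Shapley distance*, the squared Euclidean distance from the realized shares to the Shapley value. On solvable 0-1 games, their Egalitarian Value-Sharing mechanism (EVS) minimizes its expectation among anonymous mechanisms that satisfy their axioms.

In a 0-1 game value is created only once, whereas a growing venture creates it at almost every arrival. The usual way to handle this is to decompose the game into 0-1 layers. That preserves the axioms when the layers are solvable, but it does not preserve optimality. Even in an additive game, layered EVS has Shapley distance about $n$ where zero is possible. This leaves the following question: *when value is created repeatedly, can an online mechanism keep every axiom and still be as fair as a designer who knows the whole game?*

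We show that in large games with small, weakly interacting players it can, up to a vanishing error per player. Our mechanism reshuffles the players who have arrived and computes what it would have paid in the reshuffled orders. It then favors a player if the real order has treated her worse than the others would have.

The main difficulty is budget balance. Favoring one player takes value from another, so every share depends on everybody's position. We must nevertheless show that no delay is profitable in any order.

Our results concern *diffuse* games (Definition 4). These have bounded marginal contributions, no dominant player outside small coalitions, and interaction bounded by a function $J$.

- For $J(t)=o(\sqrt t)$ we construct the *Reshuffled Value-Sharing* mechanism (RVS). It satisfies all the axioms exactly, and its expected Shapley distance is at most $\mathrm{OPT}(v)+o(n)$. The benchmark may know the game and violate the incentive axioms. If coalitions of three or more players may have a dominant player, a solution for the small coalitions must be supplied.
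- On the same games we obtain error $\alpha n+O(1)$ in randomized polynomial time, for each fixed $\alpha>0$. Budget balance and irrevocability always hold. The other axioms hold exactly in expectation over the coins.
- For $J(t)=\kappa\sqrt t$ we prove that no irrevocable Shapley-fair online mechanism stays within $o(n)$ of the benchmark.

The guarantees are asymptotic, and our constants are large. They do not replace the exact result for 0-1 games, where an error of $o(n)$ is uninformative.

**Preliminaries** recalls the model. **Fairness in Large Games** defines the benchmark and the class of games. **The Mechanism for Large Games** describes RVS and states the theorems, which are established in **The Proofs**.

### Related Work

**Incentives for early arrival.** Zhang et al. (2025) satisfy the cost-sharing versions of the axioms for all monotone costs. Aziz, Guo and Sun (2025) replace Shapley-fairness by participation axioms. Lim (2026) designs payment paths that deter delay, including signed payments closest to marginal contributions. None of these works bounds the Shapley distance against the optimum.

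**Fairness in the realized order.** In convex games the Shapley value itself can be paid irrevocably (Sprumont 1990). Kargin (2005) studies the variability of marginal contributions. Cheng and Tan (2026) keep online charges near Shapley costs by using subsidies, which our model forbids.

**Techniques.** For one player with no budget constraint, the least variable irrevocable payment is a running maximum. This is a time-reversed form of results of Bank and El Karoui (2004) and El Karoui and Meziou (2008), and Lemma 6 adapts their comparison. Formula (2) resembles the rounding of transport plans by Altschuler, Weed and Rigollet (2017). Lemma 9 uses multilevel Picard iteration, as in Hutzenthaler, Kruse and Nguyen (2021). Proposition 1 follows an argument of Filmus et al. (2016).

## 2 Preliminaries

### The Model

A game is a monotone function $v:2^N\to\mathbb R_{\ge0}$ with $v(\emptyset)=0$ and $|N|=n$. We write $S+j$ and $S-j$ for adding and removing a player. For $i\in S$, let
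$$\Delta_i(S)=v(S)-v(S-i),\qquad D(S)=\sum_{i\in S}\Delta_i(S).$$
The Shapley value of $i$ in the local game $v_{|S}$ is $\mathrm{SV}_i(S)$.

Let $\Pi(S)$ be the set of orders of $S$. For an order $\sigma$, we write $\sigma_t$ for its prefix of length $t$, $\sigma j$ for $\sigma$ followed by $j$, and $\sigma-l$ for $\sigma$ with $l$ deleted. Along an order, $S_t$ is the set of the first $t$ players and $j_t$ is the $t$-th player. The symbol $\pi$ always denotes a uniformly random order of $N$.

**Definition 1.** A **policy** for $v$ assigns to every order $\sigma$ of every coalition $S$ shares $\phi(\sigma)\in\mathbb R^S_{\ge0}$ that sum to $v(S)$. Absent players have share 0. An **online mechanism** gives a policy for each game in a class, with $\phi(\sigma)$ depending only on $\sigma$ and $v_{|S}$.

Budget balance in every order is thus part of the definition. Any arrival may be the last, so the axioms apply to every coalition.

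**Definition 2.** A policy is **admissible** if it has the following properties.

- **OIR** (online individual rationality): $\phi_i(\sigma j)\ge\phi_i(\sigma)$.
- **SF** (Shapley-fairness): the mean of $\phi_i$ over $\Pi(S)$ is $\mathrm{SV}_i(S)$.
- **I4EA** (incentives for early arrival): moving $i$ later, with the order of the others fixed, never raises $\phi_i$.
- **MOS** (monotonicity on symmetric players): if $i,l$ are symmetric in $v_{|S}$ and $i$ precedes $l$ in $\sigma\in\Pi(S)$, then $\phi_i(\sigma)\ge\phi_l(\sigma)$.

The expected Shapley distance is $\mathrm{SD}(\phi)=\mathbb E\|\phi(\pi)-\mathrm{SV}(N)\|_2^2$. Put $\|X\|_*=(\mathbb E\|X\|_2^2)^{1/2}$ for a random vector $X$. Under SF,
$$\mathrm{SD}(\phi)=\|\phi(\pi)\|_*^2-\|\mathrm{SV}(N)\|_2^2. \tag{1}$$

### The Earlier Solutions

The marginal contribution policy is SF and OIR, but not always I4EA. Applying EVS layer by layer can be far from optimal.

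**Example 1.** The game $v(S)=|S|$ is the sum over $t$ of the games $\mathbf 1[|S|\ge t]$. EVS divides layer $t$ equally among the first $t$ arrivals, so the $k$-th arrival receives $\sum_{t=k}^n1/t$. The Shapley distance is $n-\sum_{t\le n}1/t$. Paying everybody 1 is admissible and has distance 0.

We will use three observations. The *payment* to $i$ at the arrival of $j$ is $\phi_i(\sigma j)-\phi_i(\sigma)$. Let $m_{ij}(S)$ be its mean over $\sigma\in\Pi(S-j)$.

**Observation 1.** Given $S_t$ and all later arrivals, $\pi_t$ is uniform on $\Pi(S_t)$.

**Observation 2.** The mean share $\bar\phi_i(S)$ over $\Pi(S)$ satisfies
$$|S|\,\bar\phi_i(S)=\sum_{j\in S}m_{ij}(S)+\sum_{j\in S-i}\bar\phi_i(S-j).$$
Comparison with the marginal contribution policy shows that SF holds if and only if $\sum_jm_{ij}(S)=\Delta_i(S)$ for all $i\in S\subseteq N$. Column $j$ of $m(S)$ sums to $\Delta_j(S)$, so symmetry of $m(S)$ suffices. Likewise, payments with $\sum_jm_{ij}(S)\le\Delta_i(S)$ for all $S$ accumulate to a mean of at most $\mathrm{SV}_i(S)$.

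**Observation 3.** Call $r\in\mathbb R_{\ge0}^S$ *balanced* if $r_i\le\sum_{j\ne i}r_j$ for all $i$. Then some symmetric nonnegative matrix with zero diagonal has row sums $r$. To construct one, divide a circle into arcs of lengths $r_i$, and let entry $ij$ measure the points of arc $i$ whose antipode lies in arc $j$. We write $Q[r]$ for the unique such matrix of least Euclidean norm.

## 3 Fairness in Large Games

**Definition 3.** $\mathrm{OPT}(v)$ is the minimum of $\mathrm{SD}(\phi)$ over all SF and OIR policies for $v$.

The minimizer may depend on the whole game, and it need not satisfy I4EA or MOS. If marginal contributions are at most 1, then $\mathrm{OPT}(v)\le n$. Linear growth does occur.

**Example 2.** Divide the players into pairs. A pair produces 1 with one member present and $3/2$ with both, so $\mathrm{SV}_i(N)=3/4$. With probability at least $1/4$, the set $S_{n/2}$ contains $i$ but not her partner. Given this event, SF and OIR force her mean final share to be at least 1. Hence $\mathrm{OPT}(v)\ge n/64$.

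**Definition 4.** Let $n_0\ge2$, and let $J$ be nondecreasing. A game is **$(n_0,J)$-diffuse** if

- **(D1)** $\Delta_i(S)\le1$ for all $i\in S$;
- **(D2)** the vector $\Delta(S)$ is balanced whenever $|S|>n_0$;
- **(D3)** $\sum_{i\in S}|\Delta_i(S+j)-\Delta_i(S)|\le J(|S|)$ for all $j\notin S$.

Condition (D2) excludes a dominant player. It is a real-valued counterpart of excluding a unique critical player, which is the obstruction to solvability in 0-1 games. It holds whenever all marginal contributions lie in $[1/n_0,1]$.

Condition (D3) allows any mixture of complements and substitutes. For example, let $v(S)=F(\sum_{i\in S}e_i)$, with endowments $e_i$ in a fixed compact subset of the open positive orthant. Suppose $F$ is smooth and homogeneous of degree one, with positive partial derivatives, as in Cobb–Douglas production. Its Hessian at $\sum_{i\in S} e_i$ is $O(1/|S|)$. After scaling, the game is therefore diffuse with constant $n_0$ and $J$.

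Condition (D3) is also automatic when synergies involve boundedly many players at a time.

**Proposition 1.** If a game satisfies (D1) and its Harsanyi dividends vanish on coalitions of more than $k$ players, then it satisfies (D3) with $J=2(k-1)^2$.

## 4 The Mechanism for Large Games

RVS works in stages. A stage has an accuracy $\varepsilon\le1/4$, a ratio $A\ge2$ and a starting time $T$. It handles the arrivals $T<t\le T'$, for some $T'\le AT$. Choose an integer $K\ge2$ and then $\beta>0$ so large that
$$\zeta:=K(1-\varepsilon)^{K-1}+Ke^{-\beta\varepsilon/2}\le\frac{\varepsilon^3}{2(K+1)A^2}.$$
Put $\eta=\varepsilon/(4A)$ and $B=(K+1)A/\varepsilon$.

We first split each marginal contribution into small *weights* and a *remainder*. For $|S|=t$ and distinct $i,j\in S$, let
$$b_t=\max\Big\{\varepsilon T,\;T-\frac{t-T}{\varepsilon}\Big\},\qquad c(S)=\frac{(D(S)-b_t)^+}{D(S)^2},$$
$$w_{ij}(S)=c(S)\Delta_i(S)\Delta_j(S),\qquad r_i(S)=\Delta_i(S)-\sum_{j\ne i}w_{ij}(S),$$
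with $c(S)=0$ if $D(S)=0$. The weights vanish for $t\le T$ and are then switched on gradually.

The payments made through the weights accumulate in *accounts* $x_i(\sigma)$. These are defined recursively for all orders of length at most $AT$, and they are zero up to length $T$. The *score* of a player in position $\mathrm{pos}_i(\sigma)$ is
$$z_i(\sigma)=x_i(\sigma)+\eta\,\mathrm{pos}_i(\sigma)/T.$$
Low scores attract payments. The second term makes early players look slightly poorer, which will provide the margin needed for I4EA.

Suppose $j$ completes a coalition $S$ with $c(S)>0$. For vectors $z^1,\dots,z^K$ on $S-j$, define
$$p_i^k=\frac{e^{-\beta z_i^k}}{\sum_{k'}e^{-\beta z_i^{k'}}},\qquad \mu_i=\frac{\Delta_i(S)}{D(S)-\Delta_j(S)},\qquad P^k=\sum_{i\in S-j}\mu_ip_i^k,$$
$$u_i(z^1,\dots,z^K)=1+\frac{p_i^1-P^1}{\max_kP^k}. \tag{2}$$

> **Mechanism 1: one step of a stage.** Player $j$ arrives after $\sigma$ and completes $S$.
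>
> 1. Pay $Q_{ij}[r(S)]$ to each $i\in S-j$, and open an empty account for $j$. If $c(S)=0$, stop.
> 2. Compute the *multipliers* $U_i(\sigma,j)=\mathbb E\,u_i(z(\sigma),z(\rho^2),\dots,z(\rho^K))$, where $\rho^2,\dots,\rho^K$ are independent uniform orders of $S-j$.
> 3. Pay $w_{ij}(S)U_i(\sigma,j)$ to each $i\in S-j$, and add this amount to her account.

The step is deterministic and uses only $v_{|S}$. Our analysis applies once $T$ exceeds a threshold $T_0(\varepsilon,A)\ge\max\{n_0,2/\varepsilon\}$, which also depends on $J$.

A new stage forgets the old accounts, which is harmful if the game ends soon afterwards. We therefore average over the restart times. Fix integers $k_4<k_5<\cdots$ with $k_{h+1}\ge k_h+h$ and $2^{k_h}\ge T_0(1/h,4^h)$.

> **Mechanism 2: Reshuffled Value-Sharing (RVS).** An online *opening mechanism* $\mathcal M_0$ is given.
>
> 1. Take independent uniform residues $\xi_h$ modulo $h$. For $k_h\le k<k_{h+1}$, call $2^k$ a *restart of level $h$* if $k\equiv\xi_h\pmod h$.
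> 2. Use $\mathcal M_0$ for the first $n_0$ arrivals. From then until the first restart, pay $Q_{ij}[\Delta(S)]$ to $i$ when $j$ completes $S$.
> 3. From each restart of level $h$ to the next restart, run a new stage with $\varepsilon=1/h$ and $A=4^h$.
> 4. Output the mean of these shares over the residues.

The exponents of a level-$h$ restart and the next restart differ by at most $2h$, so $T'\le AT$ as required.

For $n_0=2$, one opening mechanism works for every game. The first player $i$ takes $v(\{i\})$. The second player $j$ passes $\min\{\Delta_i(\{i,j\}),\Delta_j(\{i,j\})\}$ to $i$ and keeps $(v(\{j\})-v(\{i\}))^+$. This is OIR, and it is SF by Observation 2. The second player receives at most her stand-alone value, and nothing if the two are symmetric. This gives I4EA and MOS.

### Properties

**Theorem 1.** Let $J(t)=o(\sqrt t)$. Let $v$ be $(n_0,J)$-diffuse, and suppose $\mathcal M_0$ is admissible on its coalitions of size at most $n_0$. Then RVS is admissible on $v$, and
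$$\mathrm{SD}(\mathrm{RVS})\le\mathrm{OPT}(v)+o(n),$$
where the error term depends only on $n_0$ and $J$. In particular, one mechanism achieves this on all $(2,J)$-diffuse games.

If $\mathrm{OPT}(v)$ grows linearly, RVS is optimal up to a factor $1+o(1)$. If $\mathrm{OPT}(v)=o(n)$, then with high probability all but $o(n)$ players receive their Shapley value up to $o(1)$.

**Theorem 2.** Under the hypotheses of Theorem 1, for every fixed $\alpha>0$ there is a randomized online mechanism with the following properties.

1. It handles each arrival $t>n_0$ with $t^{O(1)}$ value queries and elementary real operations. The exponent depends on $\alpha$.
2. It is budget balanced and OIR for every outcome of its coins, and its expected shares are admissible.
3. Its expected Shapley distance, over the order and the coins, is at most $\mathrm{OPT}(v)+\alpha n+O(1)$.

**Theorem 3.** Let $J(t)=\kappa\sqrt t$ with $\kappa>0$. There is $\gamma>0$ such that, for infinitely many $n$, some finite family of $n$-player $(2,J)$-diffuse games has the following property. Every online mechanism that is SF and OIR on the family has $\mathrm{SD}\ge\mathrm{OPT}(v)+\gamma n$ on some member $v$.

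Theorem 3 concerns the same benchmark as Theorem 1. We do not claim the same gap against the best policy that is also I4EA.

## 5 The Proofs

Lemmas 1–9 concern one stage on a diffuse game, with $J(t)=o(\sqrt t)$ and $T$ sufficiently large. The letter $C$, and the constants in $O(\cdot)$ in these lemmas, depend only on $\varepsilon$ and $A$. They may change from line to line. We abbreviate $1+J(AT)$ to $J$, so $J=o(\sqrt T)$. The $\ell_1$ norm restricted to a set $I$ is $\|\cdot\|_I$.

### Bounded Synergies Give Weak Interaction

*Proof of Proposition 1.* The function $g(R)=v(R+j)-v(R)$ on subsets of $S$ takes values in $[0,1]$. It is a polynomial of degree at most $k-1$ in the membership indicators. Also,
$$\Delta_i(S+j)-\Delta_i(S)=g(S)-g(S-i).$$
Delete from $S$, independently with probability $p$, each player for whom this difference is positive. The mean of $g$ is then a polynomial in $p$ of degree at most $k-1$ that maps $[0,1]$ into $[0,1]$. Its derivative at 0 is minus the sum of the positive differences. Markov's inequality for polynomials bounds that sum by $(k-1)^2$. The negative differences are handled in the same way. ∎

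### RVS Is Budget Balanced, OIR and SF

**Lemma 1.** In each step of a stage, the payments are well defined and nonnegative, they sum to $\Delta_j(S)$, and their mean matrix is symmetric. Moreover,
$$w_{ij}\le\frac1{\varepsilon T},\qquad \sum_ir_i(S)\le b_{|S|}+1,\qquad 0\le x_i\le B,\qquad \frac1C\le U_i\le K+1.$$

*Proof.* We have $cD\le1$ and $c\le1/(\varepsilon T)$. Thus $r_i=\Delta_i(1-cD+c\Delta_i)$ lies in $[0,\Delta_i]$.

If $c=0$, then $r=\Delta$ is balanced by (D2), and its sum is at most $b_t$. Otherwise $\sum_ir_i=b_t+c\sum_i\Delta_i^2$ lies in $[b_t,b_t+1]$. Since $b_t\ge2$ and $r_i\le 1$, the vector $r$ is again balanced.

We have $\sum_kp_i^k=\sum_kP^k=1$, so $\max_kP^k\in[1/K,1]$. Hence
$$p_i^1\le u_i\le Kp_i^1+\min\{1,\;K(\max_kP^k-P^1)\}. \tag{3}$$
This gives $U_i\le K+1$ and $0\le x_i\le B$. Scores therefore lie in $[0,B+1]$, and so $U_i\ge1/C$.

By (2), $\sum_i\mu_iu_i=1$. Thus $\sum_iw_{ij}U_i=\sum_iw_{ij}$, and the total payment is $\Delta_j(S)$.

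Finally, the mean of $u_i$ over the $K$ cyclic shifts of its arguments is 1. When $\sigma$ is uniform, the arguments are exchangeable, so $U_i(\sigma,j)$ has mean 1. The mean payment matrix is $w+Q[r]$, which is symmetric. ∎

By Observation 2, RVS is budget balanced, OIR and SF.

### One Player Has Little Influence

Define the *direction* of a step by $d_i(\sigma,j)=c(S)\Delta_i(S)U_i(\sigma,j)$ for $i\in S-j$. It is zero in all other coordinates, and it is the zero vector if $c(S)=0$. Then
$$x(\sigma j)=x(\sigma)+\Delta_j(S)\,d(\sigma,j),\qquad\|d\|_1\le1,\qquad d_i\le C/T.$$

**Lemma 2.**

(a) Fix $S,j$ with $c(S)>0$. For any two tuples of real vectors,
$$|u_i-u_i'|\le C\sum_k\big(|z_i^k-z_i'^k|+\|z^k-z'^k\|_1/T\big).$$
For $\sigma,\sigma'\in\Pi(S-j)$, there is $\Lambda\in[1/C,C]$ such that
$$U_i(\sigma,j)-U_i(\sigma',j)=-\Lambda\big(z_i(\sigma)-z_i(\sigma')\big)+O\big(\|z(\sigma)-z(\sigma')\|_1/T\big).$$

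(b) Let $\sigma j$ and $\sigma'j'$ be orders of coalitions $S,S'$ of size at most $AT$. Let $I\subseteq(S-j)\cap(S'-j')$ satisfy $|S\setminus I|,|S'\setminus I|\le2$. For any coupling of uniform orders $\rho$ of $S-j$ and $\rho'$ of $S'-j'$,
$$\|d(\sigma,j)-d(\sigma',j')\|_1\le\frac CT\Big(J+\|z(\sigma)-z(\sigma')\|_I+\mathbb E\|z(\rho)-z(\rho')\|_I\Big).$$

*Proof.* (a) Each $p_i^k$ is $\beta$-Lipschitz in each score of $i$, and $\mu_i\le2/(\varepsilon T)$. So each $P^k$ is $(C/T)$-Lipschitz in $\ell_1$. The denominator in (2) is at least $1/K$, which proves the first claim.

For the second claim, use the same reshuffled orders for $\sigma$ and $\sigma'$. The derivative $\partial p_i^1/\partial z_i^1=-\beta p_i^1(1-p_i^1)$ is bounded away from zero on $[0,B+1]^K$. By the mean value theorem, the change in $p_i^1$ gives the main term. The changes in the $P^k$ give the error term. Now average over the reshuffled orders.

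(b) Both coalitions arise from $I$ by at most two additions. By (D3), $\|\Delta(S)-\Delta(S')\|_I\le4J$, and hence $|D(S)-D(S')|\le6J$. On $b\ge\varepsilon T$, the function $(D-b)^+/D^2$ is $(\varepsilon T)^{-2}$-Lipschitz in each variable. Therefore $|c(S)-c(S')|\le CJ/T^2$.

If either value of $c$ is zero, both directions have norm at most $CJ/T$, and we are done.

Otherwise, the denominators of $\mu$ and $\mu'$ are at least $\varepsilon T/2$, so $\|\mu-\mu'\|_1\le CJ/T$. Use $K-1$ independent copies of the coupling, and put $Z=\sum_k\|z^k-z'^k\|_I$. Then $|P^k-P'^k|\le C(J+Z)/T$, and consequently $\|u-u'\|_I\le C(J+Z)$. Changing the three factors of $c\Delta_iu_i$ one at a time gives a total difference of at most $C(J+Z)/T$ on $I$. The coordinates outside $I$ contribute at most $C/T$. Take expectations. ∎

**Lemma 3.** If $|R|\le AT$, $l\in R$ and $\rho$ is uniform on $\Pi(R)$, then
$$\mathbb E\|z(\rho)-z(\rho-l)\|_{R-l}^2\le CJ^2.$$

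*Proof.* Let $e_s$ be the largest square root of the left side over all $R$ of size $s$ and all $l\in R$.

The position terms differ by at most 1 in total. The steps before $l$ arrives are identical in the two orders, and her own step adds at most 1 to the accounts. Steps $t\le T$ add nothing.

Match each remaining step $t$ of $\rho$ with the arrival of $j_t$ in $\rho-l$. The two increments differ in $\ell_1$ by at most
$$Y_t+\|d(\rho_{t-1},j_t)-d(\rho_{t-1}-l,j_t)\|_1,\qquad Y_t=|\Delta_{j_t}(S_t)-\Delta_{j_t}(S_t-l)|.$$
Set $Y_t=0$ at all other steps. The variable $Y_t\le1$ is a function of $(S_t,j_t)$, and (D3) gives $\mathbb E[Y_t\mid S_t]\le J/T$. By Observation 1, $\sum_{t'<t}Y_{t'}$ has mean at most $AJ$ given $(S_t,j_t)$. Hence
$$\mathbb E\Big(\sum_tY_t\Big)^2\le AJ+2(AJ)^2.$$

For the directions, apply Lemma 2(b) with $I=S_{t-1}-l$, coupling the reshuffled orders by deleting $l$. Their distance has $L^2$ norm at most $(C/T)(J+2e_{t-1})$. Minkowski's inequality now gives
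$$e_s\le CJ+\frac CT\sum_{t<s}e_t.$$
It follows that $e_s\le CJ(1+C/T)^{AT}=O(J)$. ∎

The next lemma is the only place where we need $J=o(\sqrt T)$ rather than $J=o(T)$.

**Lemma 4.** Fix $S,j$ with $c(S)>0$. If $z^1,\dots,z^K$ are the scores of independent uniform orders of $S-j$, then
$$\mathbb E(\max_kP^k-P^1)\le CJ/\sqrt T.$$

*Proof.* By symmetry, each $P^k$ has mean $1/K$. Generate the $K$ orders from at most $KAT$ independent uniform arrival times.

Resampling the time of a player $l$ in one order yields two uniform orders that agree after $l$ is deleted. By Lemma 3 and the boundedness of her own score, the $\ell_1$ distance between their score vectors has $L^2$ norm at most $CJ$. So $P^k$ changes by at most $CJ/T$ in $L^2$.

The Efron–Stein inequality bounds the variance by half the sum of the mean squared changes. Thus $\operatorname{Var}P^k\le CJ^2/T$, and the claim follows. ∎

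### RVS Is I4EA and MOS

The next lemma shows that the benefit of an earlier position outweighs its indirect effects through the other accounts.

**Lemma 5.** Let $\sigma,\sigma'$ be orders of the same coalition. Suppose $i$ is last in $\sigma'$ and $g\ge1$ places earlier in $\sigma$, and that
$$\|z(\sigma)-z(\sigma')\|_1=O(gJ/T).$$
For every continuation $\omega$ with $|\sigma\omega|\le AT$,
$$x_i(\sigma\omega)-x_i(\sigma'\omega)\ge\frac1{CT}\sum_tw_t.$$
Here $w_t=w_{ij_t}(S_t)$, and the sum is over the steps of $\sigma\omega$ after $i$ arrives.

*Proof.* Let $s=|\sigma|$, and let $\delta_t$ be the difference between the two accounts of $i$ after step $t$. Since $x_i(\sigma')=0$ and $U_i\ge1/C$, we have $\delta_s\ge\sum_{t\le s}w_t/C$.

After step $s$, the two orders have the same coalitions and newcomers. By Lemma 2(a), the $\ell_1$ distance between their scores grows by a factor of at most $1+C/T$ per step. It therefore stays $O(gJ/T)$.

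Before step $t>s$, the two scores of $i$ differ by $\delta_{t-1}-\eta g/T$. Lemma 2(a) gives
$$\delta_t=(1-w_t\Lambda_t)\delta_{t-1}+w_t\Big(\frac{\Lambda_t\eta g}{T}+O\Big(\frac{gJ}{T^2}\Big)\Big).$$
Since $J=o(T)$, the last bracket is at least $1/(CT)$. The factors $1-w_t\Lambda_t$ lie in $[1-C/T,1]$, so any product of at most $AT$ of them is bounded below by a positive constant. Unrolling the recursion proves the lemma. ∎

*Proof of admissibility in Theorem 1.* I4EA and MOS are preserved by sums and averages. We may therefore fix the residues and consider each kind of payment separately. For I4EA it suffices to consider a delay by one position.

The opening payments satisfy both properties, because $\mathcal M_0$ does and later players receive none of them.

The $Q$-payments depend only on $(S_t,j_t)$ and give the newcomer nothing. A delay by one position forfeits one such payment and leaves the player's other $Q$-payments unchanged. By uniqueness of $Q$, symmetric players receive equal $Q$-payments once both are present.

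It remains to consider the accounts of one stage. Truncate the orders at the end of the stage. If the later of the two positions being compared is cut off, the corresponding account is zero and there is nothing to prove.

**I4EA.** Let $\sigma=\tau ij$ and $\sigma'=\tau ji$, where $\tau\in\Pi(R)$. On $R$, the scores of $\tau i$ and $\tau j$ are within $\ell_1$ distance 1 of $z(\tau)$. Apply Lemma 2(b) with $I=R$, and use Lemma 3 for the reshuffled orders. It shows that the four directions
$$d(\tau,i),\quad d(\tau i,j),\quad d(\tau,j),\quad d(\tau j,i)$$
are within $CJ/T$ of each other. In both orders the last two marginal contributions sum to $v(R+i+j)-v(R)$. Hence $\|x(\sigma)-x(\sigma')\|_1\le CJ/T$. The position terms differ by $2\eta/T$, so Lemma 5 applies with $g=1$.

**MOS.** Let $i$ precede a symmetric player $l$ by $g$ places. Write the order as $\sigma\omega$, with $l$ last in $\sigma$, and obtain $\sigma'$ by exchanging $i$ and $l$. The construction commutes with this exchange. Thus $x_l(\sigma\omega)=x_i(\sigma'\omega)$, and
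$$\|z(\sigma)-z(\sigma')\|_1=2|z_i(\sigma)-z_l(\sigma)|\le Cg/T,$$
because $x_l(\sigma)=0$ and $i$ has been paid in only $g$ steps. Lemma 5 applies again. ∎

### RVS Nearly Minimizes Expected SD

Fix a player $i$. A *scheme* for $i$ is a nonnegative function $y$ on orders with three properties: it vanishes when $i$ is absent, it never decreases along prefixes, and it has mean $\mathrm{SV}_i(S)$ on $\Pi(S)$ for all $S\ni i$. A *subscheme* may have smaller means.

Her share under any SF and OIR policy is a scheme. By Observation 2, her account in a stage is a subscheme.

**Lemma 6.** Let $x$ be a subscheme, $y$ a scheme, and $\mathcal F$ a family of coalitions containing $i$. Let $\nu$ be the last $t$ with $S_t\in\mathcal F$, or 0 if there is none. For $\lambda\ge0$,
$$\mathbb E(x(\pi_\nu)-\lambda)^+\le\mathbb E(y(\pi)-\lambda)^++\mathbb E\big[(\lambda-x(\pi_\nu))^+;\,\nu>0\big].$$

*Proof.* The event $\nu=t>0$ is determined by $S_t$ and the later arrivals. By Observation 1,
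$$\mathbb E[x(\pi_\nu)-\lambda;\,\nu>0]\le\mathbb E[y(\pi_\nu)-\lambda;\,\nu>0]\le\mathbb E(y(\pi)-\lambda)^+.$$
Now use $(x-\lambda)^+=x-\lambda+(\lambda-x)^+$, and note that $x(\pi_0)=0$. ∎

Let $\psi_i(\sigma)=\mathbb E[Kp_i^1]$, where $z^1=z(\sigma)$ and the other arguments are the scores of independent reshuffles of $\sigma$. This quantity involves only the scores of $i$. By (3) and Lemma 4, along $\pi$ we have
$$\mathbb E\sum_tw_t\big(U_i(\pi_{t-1},j_t)-\psi_i(\pi_{t-1})\big)^+=o(1)\qquad(T\to\infty). \tag{4}$$

**Lemma 7.** If $n\le AT$, then $\mathbb E\,x_i(\pi)^2\le\mathbb E\,y(\pi)^2+10\varepsilon$ for every scheme $y$.

The same holds in any game satisfying (D1) if the multipliers of $i$ are replaced by others that lie in $[0,K+1]$, have mean 1 over $\sigma$, and satisfy (4).

*Proof.* Fix $\lambda\in[0,B]$. Let $\mathcal F$ consist of the coalitions $S\ni i$ for which at most an $\varepsilon$ fraction of the orders have $x_i<\lambda-\varepsilon$.

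By Observation 1, the last term in Lemma 6 is at most $\varepsilon+\varepsilon\lambda$. For $\lambda\ge2$ it is zero: a coalition in $\mathcal F$ would have mean account at least $\frac34\cdot\frac74>1$, so $\mathcal F$ is empty.

Next we bound the growth of $(x_i-\lambda)^+$ after time $\nu$. Step $\nu+1$ contributes at most $C/T$. A later step $t$ contributes only if $i\in S_{t-1}$ and
$$x_i(\pi_{t-1})\ge\lambda-C/T\ge\lambda-\varepsilon/4.$$
At such a step $S_{t-1}\notin\mathcal F$. So with probability at least $1-(1-\varepsilon)^{K-1}$, some reshuffled order gives $i$ an account below $\lambda-\varepsilon$, and hence a score below $\lambda-3\varepsilon/4$. In that case $p_i^1\le e^{-\beta\varepsilon/2}$. Therefore $\psi_i(\pi_{t-1})\le\zeta$.

Since $\sum_tw_t\le A/\varepsilon$, equation (4) bounds the expected growth by $A\zeta/\varepsilon+o(1)$, uniformly in $\lambda$. Integrating with $x^2=2\int_0^\infty(x-\lambda)^+d\lambda$ gives
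$$\mathbb E\,x_i(\pi)^2\le\mathbb E\,y(\pi)^2+2\int_0^2(\varepsilon+\varepsilon\lambda)\,d\lambda+\frac{2BA\zeta}\varepsilon+o(1).$$
The integral term equals $8\varepsilon$. The next term is at most $\varepsilon$ by the choice of $K$ and $\beta$. ∎

**Lemma 8.** Let $T<n\le AT$, and let $X$ be the vector of all payments of the stage through step $n$. For every SF and OIR policy $\phi$,
$$\|X\|_*\le\|\phi(\pi)\|_*+7\sqrt{\varepsilon n}.$$

*Proof.* By Lemma 7, the accounts have norm at most $\|\phi(\pi)\|_*+\sqrt{10\varepsilon n}$.

Let $q_t\le1$ be the $Q$-payment to $i$ at step $t$ of the stage. It is a function of $(S_t,j_t)$. Given this pair, her earlier $Q$-payments have mean at most 1, by Observations 1 and 2. Thus $\mathbb E(\sum_tq_t)^2\le3\,\mathbb E\sum_tq_t$.

By Lemma 1, the expected $Q$-payments to all players total at most
$$\sum_{T<t\le n}\frac{b_t+1}t\le\varepsilon T+\varepsilon n+A\le3\varepsilon n.$$
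Here we used that $b_t\le T$ in the first $\varepsilon T$ steps of the stage and $b_t=\varepsilon T$ afterwards. So the $Q$-payments have norm at most $3\sqrt{\varepsilon n}$, and $\sqrt{10}+3<7$. ∎

*Proof of the bound in Theorem 1.* Let $\phi^*$ attain $\mathrm{OPT}(v)$. Comparison with marginal contributions gives $\|\phi^*(\pi)\|_*\le\sqrt n$. Take $n$ large, fix the residues, and let $T^*$ be the last restart below $n$, of level $h^*$.

Consider an earlier stage ending at $T'$. Condition on $S_{T'}$ and apply Lemma 8 to that local game, with $\phi$ the marginal contribution policy. The payments of the stage have norm at most $5\sqrt{T'}$. These end times are distinct powers of two, so all earlier stages together contribute at most $18\sqrt{T^*}$.

The payments before the first restart total $O(1)$. Applying Lemma 8 to the current stage, we find that the final shares have norm at most
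$$\|\phi^*(\pi)\|_*+7\sqrt{n/h^*}+18\sqrt{T^*}+O(1). \tag{5}$$

As $n\to\infty$, the level $h^*$ tends to infinity uniformly in the residues. For $k_h\le k<k_{h+1}$, write $h(k)=h$. The time $2^k$ is a restart with probability $1/h(k)$, so
$$\mathbb E_\xi\sqrt{T^*}\le\sum_{k\ge k_4,\;2^k<n}\frac{2^{k/2}}{h(k)}=o(\sqrt n).$$
By convexity of the norm, the shares of RVS have norm at most $\|\phi^*(\pi)\|_*+o(\sqrt n)$. Square this and apply (1). ∎

### A Polynomial-Time Version

**Lemma 9.** Given an order $\sigma$ of length at most $AT$, one can compute in $T^{O(1)}$ operations a random vector $\hat z(\sigma)$ whose coordinates are each within $C/T^2$ of $z(\sigma)$ in $L^2$.

*Proof.* Let $s=|\sigma|$. Draw $t$ uniformly from $\{1,\dots,s\}$, set $\rho^1=\sigma_{t-1}$, and draw independent uniform orders $\rho^2,\dots,\rho^K$ of $S_{t-1}$. For a vector-valued function $f$ on orders, put
$$F_i(f)=\eta\,\mathrm{pos}_i(\sigma)/T+s\,w_{ij_t}(S_t)\,u_i(f(\rho^1),\dots,f(\rho^K)).$$
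The second term is omitted if $i\notin S_{t-1}$ or $c(S_t)=0$. Then $|F_i|\le C$ and $z(\sigma)=\mathbb E F(z)$.

Define $\hat z_0=0$. Let $\hat z_m(\sigma)$ be the sum, over $0\le k<m$, of the mean of $16^{m-k}$ independent copies of
$$F(\hat z_k)-\mathbf 1[k\ge1]\,F(\hat z_{k-1}).$$
The two terms of one copy use the same $t$ and the same orders. All recursive calls use fresh coins. The expectations telescope, so $\mathbb E\hat z_m(\sigma)=\mathbb EF(\hat z_{m-1})$.

For a constant $\theta$, let
$$E_m=\max_{\sigma,i}e^{-\theta|\sigma|/T}\|\hat z_{m,i}(\sigma)-z_i(\sigma)\|_{L^2}.$$
For $T\ge\theta$, Lemma 2(a) gives
$$\mathbb E\big(F_i(\hat z_k)-F_i(z)\big)^2\le\frac{Cs}{T^2}\sum_{t\le s}e^{2\theta t/T}E_k^2\le\frac C\theta\,e^{2\theta s/T}E_k^2.$$
Choose $\theta$ so that the last factor $C/\theta$ is at most $1/100$. Adding the bias and the standard deviations of the sample means gives
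$$E_m\le\frac{E_{m-1}}{10}+C4^{-m}+\frac1{10}\sum_{k=1}^{m-1}4^{k-m}(E_k+E_{k-1}).$$
Induction yields $E_m\le C'2^{-m}$, with $C'=\max\{2C,B+1\}$.

The number $N_m$ of evaluations of $F$ satisfies $N_m\le\sum_{k<m}16^{m-k}(2+2KN_k)$, so $N_m\le(100K)^m$. Take $m=\lceil2\log_2T\rceil$. ∎

*Proof of Theorem 2.* Use Mechanism 2 with a single level $h$ for all $k\ge k_h$, averaging over the $h$ residues. Then $\mathbb E_\xi\sqrt{T^*}\le4\sqrt n/h$. By (5), a sufficiently large $h$ gives an error of at most $\alpha n/2+O(\sqrt n)$.

Now replace the multipliers $U(\sigma,j)$ by the mean of $T^4$ independent copies of
$$u(\hat z(\sigma),\hat z(\rho^2),\dots,\hat z(\rho^K)),$$
using independent calls of the estimator. The estimates always refer to the deterministic scores, not to the amounts actually paid.

Each copy is nonnegative and satisfies $\sum_i\mu_iu_i=1$. So budget balance and OIR always hold. When $\sigma$ is uniform, the arguments are still exchangeable. So SF holds exactly in expectation.

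By Lemmas 2(a) and 9, each multiplier has $L^2$ error at most $C/T^2$. The amount paid to a player through the weights therefore differs from her deterministic account by at most $(C/T^2)\sum_tw_t$ in $L^2$. In both applications of Lemma 5, the weights of the later position are among those of the earlier position. The margin $\sum_tw_t/(CT)$ thus absorbs both errors, which gives I4EA and MOS in expectation.

Summed over all stages, these errors change the norm of the shares by $O(1)$. The distance bound follows.

Finally, by uniqueness, $Q[r]$ is also the least-norm nonnegative zero-diagonal matrix with row and column sums $r$. Computing it is a minimum-cost flow problem with separable convex quadratic costs, which takes strongly polynomial time (Végh 2016). ∎

### The Square-Root Condition Is Sharp

We construct a game in which budget balance prevents the players from all attaining their least variance together. Any small group can be protected at the expense of the others. However, the game reveals which group to protect only near the end.

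*Proof of Theorem 3.* Give half the players the sign $s_i=1$ and half the sign $s_i=-1$. Put $Z(S)=\sum_{i\in S}s_i$ and
$$v_0(S)=\frac{|S|}2+\frac{\sqrt{n+Z(S)^2}-\sqrt n}6.$$
Its marginal contributions lie in $[1/3,2/3]$, and one arrival changes each by at most $1/(6\sqrt n)$. Schemes and the symbol $\mathrm{SV}$ refer to $v_0$ throughout this proof.

We use the invariance principle for sampling without replacement: the process $Z(S_{\lfloor sn\rfloor})/\sqrt n$, $0\le s\le1$, converges weakly to a Brownian bridge (Billingsley 1968, Theorem 24.1).

**Step 1: the best scheme for one player.** Define levels $L_i(S)\ge0$ by induction on $|S|$ so that
$$W_i(\sigma)=\max\{L_i(S_t):t\le|\sigma|,\ i\in S_t\}$$
is a scheme, where an empty maximum is 0.

Such levels exist. With $L_i(S)=0$, the mean of $W_i$ over $\Pi(S)$ is $\mathrm{SV}_i(S)-\Delta_i(S)/|S|$, and this mean grows continuously and without bound in $L_i(S)$. Also $L_i(S)\le\mathrm{SV}_i(S)\le1$.

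Apply Lemma 6 to $W_i$ with $\mathcal F=\{S\ni i:L_i(S)>\lambda\}$. Its last term vanishes, and $(W_i-\lambda)^+$ does not grow after time $\nu$. Integrating over $\lambda$ shows that $W_i$ minimizes $\mathbb E\,y(\pi)^2$ among schemes. Schemes form a convex set, so every scheme $y$ satisfies
$$\operatorname{Var}y(\pi)\ge\operatorname{Var}W_i(\pi)+\mathbb E\big(y(\pi)-W_i(\pi)\big)^2. \tag{6}$$

**Step 2: these schemes sometimes leave value unpaid.** In a uniform order of $S$, the set $R$ of predecessors of $i$ can be generated as follows. Draw $p$ uniformly from $[0,1]$, and keep each player of $S-i$ independently with probability $p$. With $\chi(z)=z/\sqrt{1+z^2}$, this gives
$$\mathrm{SV}_i(S)=\frac12+\frac{s_i}6\,\mathbb E\chi\big(Z(R)/\sqrt n\big)+O(n^{-1/2}).$$

Pair off opposite signs in $S-i$. Write $Z(R)=Y+Y'$, where $Y$ comes from the paired players and $Y'$ from the rest. The variable $Y$ is symmetric, and $\chi$ is odd and 1-Lipschitz. Hence
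$$|\mathrm{SV}_i(S)-1/2|\le|Z(S)|/\sqrt n+O(n^{-1/2}). \tag{7}$$

Suppose $s_iZ(S)\ge\sqrt n$. Then $s_iY'\ge0$ always. By Chebyshev's inequality, conditional on $p\ge1/2$, the event that $|Y|\le2\sqrt n$ and $s_iY'\ge\sqrt n/4$ has probability bounded away from zero. Since $\chi$ is strictly increasing, $\mathrm{SV}_i(S)\ge1/2+a_0$ for an absolute constant $a_0\in(0,1)$ and all large $n$.

Now let $|S|\ge n/2$, $|Z(S)|\le\sqrt n$ and $i\in S$. Let $R'$ be the first half of a uniform order of $S$. The variable $Z(R')$ has mean at most $\sqrt n/2$ in absolute value and variance at least $(1/8-o(1))n$. By the hypergeometric central limit theorem, the event that $i\in R'$ and $s_iZ(R')\ge\sqrt n$ has probability $q\ge a_1$, for an absolute constant $a_1>0$.

Given this event, $W_i$ has mean at least $1/2+a_0$. In every order of $S$ it is at least $L_i(S)$. Therefore
$$\mathrm{SV}_i(S)-\tfrac12\ge qa_0+(1-q)\big(L_i(S)-\tfrac12\big). \tag{8}$$

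Put $a=a_0a_1/8$, and call $\pi$ *flat* if $|Z(S_t)|\le a\sqrt n$ for all $t$. By the invariance principle, flat orders have probability bounded away from zero.

On a flat order, (7) gives $L_i(S_t)\le\mathrm{SV}_i(S_t)\le1/2+2a$ for all $t$. For $t\ge n/2$, (8) then gives $L_i(S_t)\le1/2-6a$. At least half the players arrive at such times, so
$$\sum_iW_i(\pi)\le n/2-2an.$$
By Cauchy–Schwarz, there is an absolute constant $a_2>0$ such that every vector $X(\pi)$ whose sum is always at least $n/2-an$ satisfies
$$\sum_i\mathbb E\big((X_i(\pi)-W_i(\pi))^+\big)^2\ge a_2n. \tag{9}$$

**Step 3: the family.** We will choose a small $\varepsilon$, then a large integer $m$, then a small $\delta$. Take $1/\varepsilon$ and $1/\delta$ to be integers, and let $n$ be a large multiple of $2m/(\varepsilon\delta)$. Use the stage parameters for $A=1/\varepsilon$ and $T=\varepsilon n$, and put $B'=B+1$ and $\ell=\delta n$. We require $m>4K$ and $1/m+2\delta\le2a$.

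Partition $N$ into $m$ equal groups. For a group $G$, let $H=N\setminus G$ and
$$v_G(S)=v_0(S)+kf(k),\qquad k=|S\cap H|,\qquad f(k)=B'\Big(\frac{(k-|H|+2\ell)^+}{\ell}\Big)^2.$$
The added game has Shapley value $f(k)$ for members of $H$ and 0 for members of $G$. Its marginal contributions are nonnegative and bounded independently of $n$. Its second differences are $O(1/n)$. It vanishes on coalitions of size at most $t_0=|H|-2\ell$, and $t_0\ge(1-2a)n$.

Condition (D2) holds for $3\le|S|\le t_0$ because the marginal contributions lie in $[1/3,2/3]$. It holds for larger $S$ because they are bounded and at least $1/3$. The sum in (D3) is at most $\sqrt{|S|}$ for large $n$.

Multiplying all the games by one small constant, independent of $n$, therefore makes them $(2,\kappa\sqrt t)$-diffuse. This only rescales $\gamma$, so we omit the factor.

**Step 4: every online mechanism fails some group.** Let $X$ be the mechanism's allocation after $t_0$ arrivals. It is the same in all the games $v_G$, and its sum is at least $t_0/2\ge n/2-an$. Some group $G$ contributes at least $a_2n/m$ to (9).

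In $v_G$, the share of each $i\in G$ is a scheme whose final value is at least $X_i$. By (6),
$$\mathrm{SD}\ge\sum_{i\in G}\operatorname{Var}W_i(\pi)+a_2n/m. \tag{10}$$

**Step 5: a policy that knows $G$ protects it.** We first define a policy $y$ for $v_0$. At every step, the newcomer $j$ keeps $r_j(S)$, and each earlier player $i$ receives $w_{ij}(S)U_i$ into her account.

When $c(S)>0$, the multipliers are as follows. If $2K|G\cap(S-j)|\le|H\cap(S-j)|$, use $U_i=\psi_i(\sigma)$ for $i\in G$. Give the members of $H$ the common multiplier
$$1-\frac{\sum_{i\in G\cap(S-j)}\Delta_i(S)(\psi_i(\sigma)-1)}{\sum_{i\in H\cap(S-j)}\Delta_i(S)}\in[0,2].$$
Otherwise use multiplier 1 for everyone.

The payments sum to $\Delta_j(S)$, and every multiplier has mean 1 over $\sigma$. Thus $y$ is SF and OIR, with $0\le y_i\le B'$.

Since $m>4K$, Chebyshev's inequality shows that the second case has probability $o(1)$, uniformly over steps $t>T$. So (4) holds for $i\in G$, and Lemma 7 applies to her account.

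The amount a player keeps on arrival at step $t$ is at most $\min\{1,(b_t+1)/D(S_t)\}$. This is at most $3\varepsilon$ for $t>2T$, so its second moment is at most $2\varepsilon+9\varepsilon^2\le5\varepsilon$. Minkowski's inequality and $W_i\le1$ now give
$$\operatorname{Var}y_i(\pi)\le\operatorname{Var}W_i(\pi)+20\sqrt\varepsilon\qquad(i\in G). \tag{11}$$

**Step 6: the late value compensates the other players.** For $\sigma\in\Pi(S)$, let $e_i(\sigma)=y_i(\sigma)-\mathrm{SV}_i(S)$. Let $\bar e(\sigma)$ be its average over $S\cap H$.

In $v_G$, give the shares $y$, plus $f(k)$ to each present member of $H$. In addition, whenever one of the last $\ell$ members of $H$ arrives after a prefix $\sigma$, subtract $(e_i(\sigma)-\bar e(\sigma))/\ell$ from the payment to each earlier $i\in H$.

These corrections sum to zero over the players and have mean zero over $\sigma$. Each is at most $2B'/\ell$ in absolute value, while $f$ rises by at least $2B'/\ell$ at that step. The result is therefore an SF and OIR policy for $v_G$.

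Every member of $H$ ends within $3B'$ of her Shapley value in $v_G$. If she is not among its last $\ell$ arrivals, her deviation is the average, over the $\ell$ prefixes $\sigma$, of
$$e_i(\pi)-e_i(\sigma)+\bar e(\sigma).$$
Since $\sum_ie_i(\sigma)=0$ and $|H|-\ell\ge n/2$, we have $|\bar e(\sigma)|\le2B'/m$.

Write $o_\delta(1)$ for a quantity that vanishes as $n\to\infty$ and then $\delta\to0$, with $\varepsilon$ and $m$ fixed. With probability $1-o_\delta(1)$, all these prefixes have length at least $n-3\ell$ and satisfy $|Z|\le\delta^{1/4}\sqrt n$. This follows from the law of large numbers and the invariance principle.

On that event, $y_i$ changes by at most $3\delta(K+1)/\varepsilon^2$ between $\sigma$ and $\pi$. By (7), $\mathrm{SV}_i$ changes by at most $\delta^{1/4}+o(1)$. Together with (11), this gives
$$\mathrm{OPT}(v_G)\le\sum_{i\in G}\operatorname{Var}W_i(\pi)+\Big(\frac{20\sqrt\varepsilon}m+\frac{8B'^2}{m^2}+o_\delta(1)\Big)n.$$

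The constant $B'$ depends only on $\varepsilon$. We can therefore choose $\varepsilon$, then $m$, then $\delta$ so that each term in the bracket is at most $a_2/(6m)$ for large $n$. Comparison with (10) leaves a gap of at least $a_2n/(2m)$. ∎
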